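# How Small Can the Bias of Additive Composition Be?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Additive composition represents a two-word phrase by the average of two word vectors. Tian, Okazaki and Inui gave an upper bound for its bias that is small for strong collocations. They assumed a power law of index 1 for co-occurrences, and vectors built with a power transformation of exponent $\lambda<0.5$. In this article we ask how small the bias can be when strong collocations are absent. Among all stationary languages whose adjacent words have maximal correlation bounded away from 1, we determine the least root-mean-square bias in dimension $n$ up to constant factors. It is $\ln n/\sqrt n$ for the logarithm, $n^{\lambda-1/2}$ for $0<\lambda<0.5$, and a constant for $0.5\le\lambda\le1$. For independent adjacent words, that constant is exactly $1/2$. We also prove that co-occurrence tails of any index above 1 keep the bias away from zero. At index 1 and $\lambda<0.5$, we construct Zipfian languages with independent adjacent words in which the bias of every phrase tends to zero. Thus the exponent 0.5 and the index 1 are both exact thresholds.

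**Keywords:** Compositional Distributional Semantics · bias · lower bounds · maximal correlation · Generalized Zipf's Law

## 1 Introduction

An upper bound on an approximation error identifies data on which a method works. To learn which properties of the data the method needs, one must also have lower bounds, and examples that attain them. This article supplies both for additive composition (Landauer and Dumais 1997; Mitchell and Lapata 2010).

In Distributional Semantics, a word or phrase is represented by its *natural vector*, obtained by applying a function $F$ to the probabilities of the words around it. The *bias* of additive composition is the distance from the natural vector of a phrase to the average of the vectors of its two words. Tian, Okazaki and Inui (2017) introduced this quantity and gave the asymptotic upper bound

$$\sqrt{\tfrac12(\pi_1^2+\pi_2^2+\pi_1\pi_2)},$$

where $\pi_1,\pi_2$ are the probabilities that each word occurs without the other. Their hypotheses include Zipf's Law and a *Generalized Zipf's Law*, under which co-occurrence probabilities have a tail of index 1. They also require $F'(x)=x^{\lambda-1}$ with $\lambda<0.5$.

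For most phrases $\pi_1$ and $\pi_2$ are close to 1, and the bound then exceeds the length of the vector being approximated. This raises a question that does not seem to have been asked: *is there any language in which averaging is accurate although its words do not collocate?* The vectors cannot be chosen freely, because the contexts of a word are a mixture of the contexts of the phrases that contain it. We show that this constraint alone decides the answer.

In Sections 2.1–2.3, we fix notation and state the results. Theorem 1 gives the least possible bias at each lexicon size. Theorem 2 gives sharp constants for $\lambda\ge0.5$. Theorem 3 shows that index 1 is the lightest tail that allows the bias to vanish.

In Sections 2.4 and 2.5, we prove the lower bounds. They assume neither Zipf's Law nor independence between the entries of a vector. In Section 2.6, we construct stationary word sequences that attain the thresholds and rates.

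Section 3 presents two applications:

1. For independent adjacent words, we find all multiples of the sum of two word vectors that can be asymptotically unbiased. For $\lambda\ge0.5$ only the sum itself qualifies. For $\lambda<0.5$ every nonzero multiple does.
2. We derive a lower bound for square-root vectors in terms of one covariance that can be measured on a corpus.

Section 4 reviews related work and Section 5 concludes. The article is theoretical and reports no experiments.

## 2 Theory

### 2.1 Notation and Natural Vectors

**Notation 1.** A *language* is a stationary random sequence $(W_j)_{j\in\mathbb Z}$ of words from $\{1,\dots,v\}$. We write $p_s:=\mathbb P(W_0=s)$ and $(S,T):=(W_0,W_1)$. The language is *Zipfian* if $p_s=1/(sH_v)$, where $H_v:=\sum_{j\le v}1/j$.

A finite corpus is an example, if it is closed into a circle and read from a uniformly random position.

**Notation 2.** We use the Near-far Context of Tian et al. (2017). Positions $-2,-1,2,3$ are labeled *near*, and positions $-4,-3,4,5$ are labeled *far*. There are $n:=2v$ labeled words. Let $p_i^{st}$ be the expected count of the $i$-th labeled word, given $S=s$ and $T=t$. The left word $s\bullet$ and the right word $\bullet t$ use the same eight positions, so

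$$p_i^{s\bullet}=\mathbb E[p_i^{ST}\mid S=s],\qquad p_i^{\bullet t}=\mathbb E[p_i^{ST}\mid T=t].\tag{1}$$

More generally, a *table* consists of a pair $(S,T)$ of finite-valued random variables and numbers $p_i^{st}\in[0,4]$ with $\sum_{i=1}^np_i^{st}=8$. Its word statistics are defined by (1). Every language gives a table, and all our lower bounds hold for tables.

**Definition 3.** Fix $0\le\lambda\le1$. Put $F(x):=x^\lambda/\lambda$, or $F(x):=\ln x$ if $\lambda=0$. The *natural vector* of a target $\Upsilon\in\{st,\,s\bullet,\,\bullet t\}$ is

$$\mathbf w^\Upsilon:=c_n\bigl(F(p_i^\Upsilon+1/n)-b_i\bigr)_{1\le i\le n}.$$

Here $b_i$ and $c_n>0$ are chosen so that $\mathbb E\,\mathbf w^{ST}=\mathbf 0$ and $\mathbb E\lVert\mathbf w^{ST}\rVert^2=1$. We exclude the case in which all phrases have the same statistics. Define

$$\mathcal B^{st}:=\bigl\lVert\mathbf w^{st}-\tfrac12(\mathbf w^{s\bullet}+\mathbf w^{\bullet t})\bigr\rVert,\qquad \mathcal B:=\sqrt{\mathbb E[(\mathcal B^{ST})^2]}.$$

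When the weight $\frac12$ is replaced by a real number $\theta$, we write $\mathcal B_\theta$ in place of $\mathcal B$.

*Remark 1.* Tian et al. also allow a target-dependent offset. They set it to zero in the proof of their main theorem, and we set it to zero throughout. They center and normalize over phrase types, using the mean norm. We do so over phrase tokens, using the root-mean-square norm.

**Definition 4.** The *maximal correlation* of adjacent words (Rényi 1959) is the least $\rho\ge0$ such that

$$\operatorname{Cov}[f_1(S),f_2(T)]\le\rho\sqrt{\operatorname{Var}[f_1(S)]\operatorname{Var}[f_2(T)]}\quad\text{for all functions } f_1,f_2.$$

This measures collocation across the whole language. We have $\rho=0$ exactly when adjacent words are independent. Taking indicator functions shows that $\rho\ge\sqrt{(1-\pi_1)(1-\pi_2)}-\sqrt{p_sp_t}$ for every phrase $st$. Some restriction on $\rho$ is needed for a lower bound: the periodic text $1,2,\dots,v,1,2,\dots$ with large $v$ has $\rho=1$ and $\mathcal B=0$.

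**Notation 5.** Most proofs treat one entry $i$ at a time. We put

$$x:=1+np_i^{ST},\qquad x_1:=\mathbb E[x\mid S],\qquad x_2:=\mathbb E[x\mid T],$$

$$g:=F(x),\qquad h_j:=F(x_j),\qquad e:=g-\tfrac12(h_1+h_2).$$

Then $1\le x\le N:=4n+1$. For a random variable $Z$, write $\lVert Z\rVert_2:=\sqrt{\mathbb EZ^2}$ and $Z_\pm:=\max(\pm Z,0)$.

Multiplying all arguments of $F$ by $z>0$ multiplies differences of its values by $z^\lambda$. Hence, restoring the index $i$,

$$\mathcal B^2=\frac{\sum_i\lVert e_i\rVert_2^2}{\sum_i\operatorname{Var}[g_i]}.\tag{2}$$

To prove $\mathcal B\ge\beta$, it therefore suffices to prove $\lVert e\rVert_2^2\ge\beta^2\operatorname{Var}[g]$ for each entry. In doing so we may rescale $x$.

### 2.2 Practical Meaning of the Thresholds

We first explain informally where the thresholds come from. Suppose that adjacent words are independent, and that each word $s$ shifts the context probabilities of its phrases by a small vector $U^s$ of mean zero. The phrase $st$ is shifted by $U^s+U^t$. By (1), the word $s$ is shifted by $U^s$. Averaging therefore recovers only half of the phrase vector, and the bias is $1/2$.

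For averaging to succeed, the word must be shifted by $2U^s$ while almost all entries of the phrase vectors stay where they were. The extra probability must come from rare, large entries. Suppose a fraction $1/R$ of the phrases containing $s$ make some context word $R$ times more likely. This has an effect of order 1 on the word $s$, at a cost in squared bias of order

$$\frac{(F(R)-F(1))^2}{R}.$$

The cost tends to zero exactly when $\lambda<0.5$. The smoothing term $1/n$ limits $R$ to order $n$, which suggests the best rate. Finally, large entries must carry a substantial share of the mean, so their tail must be heavy.

Finite tables have bounded entries, so we describe tails by a uniform inequality.

**Definition 6.** A table has *$(\alpha,K)$-tails* if each entry satisfies

$$\mathbb P(x>Rz)\le KR^{-\alpha}\,\mathbb P(x>z)$$

for all $R\ge1$ and all $z$ with $\mathbb P(x\le z)\ge1/4$.

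In words, from the lower quartile onward the tail falls at least as fast as a power law of index $\alpha$. The Generalized Zipf's Law corresponds to $\alpha=1$. Our qualitative conclusion, which follows from Theorems 2 and 3 below, is this.

**Claim 1.** *Fix $0\le\rho_0<1$, $\alpha>0$ and $K\ge24$. The infimum of $\mathcal B$ over languages with $\rho\le\rho_0$ and $(\alpha,K)$-tails is zero if and only if $\lambda<0.5$ and $\alpha\le1$.*

### 2.3 Formal Statements

Define

$$\mathcal R_\lambda(n):=\begin{cases}\ln n/\sqrt n&\text{if }\lambda=0,\\ n^{\lambda-1/2}&\text{if }0<\lambda<0.5,\\ 1&\text{if }0.5\le\lambda\le1.\end{cases}$$

**Theorem 1.**

*(a) Every table satisfies $\mathcal B\ge\frac1{90}(1-\rho)\,\mathcal R_\lambda(n)$.*

*(b) There is a constant $C_\lambda$ such that, for all large $v$, some ergodic language with $\rho=0$ has $\mathcal B\le C_\lambda\mathcal R_\lambda(n)$.*

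In particular, averaging is never exact when $\rho<1$.

**Theorem 2.** *Let $0.5\le\lambda\le1$.*

*(a) Every table satisfies $\mathcal B\ge1-\sqrt{(1+\rho)/2}$.*

*(b) If $\rho=0$, then $\mathcal B\ge1/2$. For each $v\ge4$, the infimum over languages with $\rho=0$ equals $1/2$.*

*(c) If $\lambda=0.5$ and $0<\rho_0<1$, the infimum over tables with $\rho\le\rho_0$ equals $1-\sqrt{(1+\rho_0)/2}$.*

So for independent adjacent words and unrestricted lexicon size, the infimum of the bias jumps from $0$ to $1/2$ at $\lambda=0.5$.

**Theorem 3.** *Let $0\le\lambda<0.5$.*

*(a) For $\alpha>1$, $K\ge1$ and $\rho_0<1$, there is $\beta=\beta(\alpha,K,\rho_0)>0$ such that every table with $(\alpha,K)$-tails and $\rho\le\rho_0$ has $\mathcal B\ge\beta$.*

*(b) For every $\delta>0$ and all large $v$, there is an ergodic Zipfian language with $\rho=0$ and $(1,24)$-tails such that*

$$\max_{s,t}\mathcal B^{st}\le\delta\qquad\text{and}\qquad\mathbb P\Bigl(\bigl|\lVert\mathbf w^{ST}\rVert-1\bigr|>\delta\Bigr)\le\delta.$$

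*Remark 2.* The second inequality in (b) says that typical phrase vectors have length close to 1. The small bias is therefore not an artifact of normalizing by a few long vectors. In these languages $\pi_1,\pi_2\to1$ for every phrase, so the collocation bound in Section 1 tends to $\sqrt{3/2}$.

### 2.4 What Goes Wrong When $\lambda\ge0.5$?

In this range, passing from phrases to words cannot increase variance.

**Lemma 1.** *Let $0.5\le\lambda\le1$, and let $Y\ge0$ be independent of $S$. Then $\operatorname{Var}[h_1]\le\lVert g-Y\rVert_2^2$. The same holds with $T$ and $h_2$.*

*Proof.* Put $r:=1/\lambda\in[1,2]$. Then $h_1=\mathbb E[g^r\mid S]^{1/r}$, while $y:=\mathbb E[Y^r\mid S]^{1/r}$ is a constant. Minkowski's Inequality and $r\le2$ give

$$|h_1-y|\le\mathbb E\bigl[|g-Y|^r\mid S\bigr]^{1/r}\le\mathbb E\bigl[(g-Y)^2\mid S\bigr]^{1/2}.$$

Now square and take expectations. ∎

*Proof of the lower bounds in Theorem 2.* Taking $Y=\mathbb Eg$ gives $\operatorname{Var}[h_j]\le\operatorname{Var}[g]$. Hence

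$$\operatorname{Var}\bigl[\tfrac12(h_1+h_2)\bigr]\le\tfrac{1+\rho}2\operatorname{Var}[g].$$

The Triangle Inequality for standard deviations proves (a).

For (b), rescale so that $\operatorname{Var}[g]=1$. Since $S$ and $T$ are independent, we have the orthogonal decomposition of Hoeffding (1948):

$$g=b+g_1+g_2+g_{12},\qquad b:=\mathbb Eg,\quad g_1:=\mathbb E[g\mid S]-b,\quad g_2:=\mathbb E[g\mid T]-b.\tag{3}$$

The remainder $g_{12}$ is orthogonal to every function of $S$ and every function of $T$. Put $a:=\lVert g_{12}\rVert_2^2$.

Lemma 1 with $Y=\mathbb E[g\mid T]$ gives $\operatorname{Var}[h_1]\le\lVert g_1\rVert_2^2+a$, and likewise for $h_2$. So $\frac12(h_1+h_2)$ has variance at most $(1+a)/4$, whereas $g_1+g_2$ has variance $1-a$. Therefore

$$\lVert e\rVert_2^2\ge a+\Bigl(\sqrt{1-a}-\tfrac12\sqrt{1+a}\Bigr)_+^2.$$

If $a\ge1/4$, we are done. Otherwise the bracket is positive, and the right side equals $\frac54+\frac a4-\sqrt{1-a^2}\ge\frac14$. ∎

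The infimum in (b) is computed in Section 2.6, and (c) is proved in Appendix B.

### 2.5 Proof of the Lower Bounds for $\lambda<0.5$

The variance can now increase, so we treat small and large values of $x$ separately. Assume $\rho<1$ and put $\Gamma:=8/(1-\rho)$.

**Lemma 2.** *Let $Z_1\ge0$ be a function of $S$ and $Z_2\ge0$ a function of $T$, with $\mathbb P(Z_1>0)+\mathbb P(Z_2>0)\le1$.*

*(a) We have $\mathbb E[Z_1Z_2]\le\frac{1+\rho}2\lVert Z_1\rVert_2\lVert Z_2\rVert_2$.*

*(b) If $0\le Z\le\frac12(Z_1+Z_2)+\mathcal E$ and $\lVert Z_j\rVert_2\le\lVert Z\rVert_2$ for $j=1,2$, then $\lVert Z\rVert_2\le\Gamma\lVert\mathcal E\rVert_2$.*

*Proof.* Let $\mu_j$ and $\sigma_j$ be the mean and standard deviation of $Z_j$. Then

$$\mathbb E[Z_1Z_2]\le(1-\rho)\mu_1\mu_2+\rho(\mu_1\mu_2+\sigma_1\sigma_2).$$

By Cauchy–Schwarz, $\mu_j\le\mathbb P(Z_j>0)^{1/2}\lVert Z_j\rVert_2$, so $\mu_1\mu_2\le\frac12\lVert Z_1\rVert_2\lVert Z_2\rVert_2$. Also $\mu_1\mu_2+\sigma_1\sigma_2\le\lVert Z_1\rVert_2\lVert Z_2\rVert_2$. This proves (a).

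Under the hypotheses of (b), part (a) gives

$$\bigl\lVert\tfrac12(Z_1+Z_2)\bigr\rVert_2\le\sqrt{\tfrac{3+\rho}4}\,\lVert Z\rVert_2\le(1-1/\Gamma)\lVert Z\rVert_2.$$

The Triangle Inequality finishes the proof. ∎

For the rest of this section, divide $x$ by a median of the equal mixture of the distributions of $x_1$ and $x_2$. That median is at least 1. After the division, $0<x\le N$ and

$$\mathbb P(x_1>1)+\mathbb P(x_2>1)\le1,\qquad\mathbb P(x_1<1)+\mathbb P(x_2<1)\le1.\tag{4}$$

Also subtract a constant from $F$ so that $F(1)=0$. This subtraction changes neither $e$ nor $\operatorname{Var}[g]$.

**Lemma 3.** *Let $0\le\lambda<0.5$. Then $\lVert g_-\rVert_2\le\Gamma\lVert e_-\rVert_2$. Moreover, for every $R\ge1$,*

$$\lVert g\rVert_2^2\le\Gamma^2\Bigl(R^{1-2\lambda}\lVert e\rVert_2^2+4\,\mathbb E[xI_{x>R}]\Bigr),\tag{5}$$

*where $I$ denotes an indicator.*

*Proof.* Since $F$ is concave, the function $(F(y)_-)^2$ is convex. Jensen's Inequality gives $\lVert(h_j)_-\rVert_2\le\lVert g_-\rVert_2$. We also have

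$$g_-\le\tfrac12\bigl((h_1)_-+(h_2)_-\bigr)+e_-.$$

The first assertion follows from (4) and Lemma 2(b).

For the positive part, put $\Psi(y):=2(\sqrt y-1)_+$. The derivative of $\Psi^2$ is $4(1-y^{-1/2})_+$, so $\Psi^2$ is convex. Hence $\lVert\Psi(x_j)\rVert_2\le\lVert\Psi(x)\rVert_2$.

Let $m:=F^{-1}\bigl(\frac12(h_1+h_2)\bigr)$, the power mean of order $\lambda$ of $x_1$ and $x_2$. Power means increase with their order, so $\sqrt m\le\frac12(\sqrt{x_1}+\sqrt{x_2})$. Consequently,

$$\Psi(x)\le\tfrac12\bigl(\Psi(x_1)+\Psi(x_2)\bigr)+\mathcal E,\qquad\mathcal E:=\bigl(\Psi(x)-\Psi(m)\bigr)_+.$$

Since $F'\le\Psi'$ on $(1,\infty)$, we have $g_+\le\Psi(x)$. Lemma 2(b) now gives $\lVert g_+\rVert_2\le\Gamma\lVert\mathcal E\rVert_2$.

We always have $\mathcal E\le2\sqrt x$. Furthermore $\mathcal E=0$ unless $x>m$, in which case

$$\mathcal E\le\int_m^xy^{-1/2}\,dy\le x^{1/2-\lambda}\int_m^xy^{\lambda-1}\,dy=x^{1/2-\lambda}e.$$

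Thus $\mathcal E^2\le R^{1-2\lambda}e_+^2+4xI_{x>R}$. Adding the estimates for $g_+$ and $g_-$ proves (5). ∎

Inequality (5) makes the discussion of Section 2.2 precise: if the bias is small compared with the spread of the vectors, then large entries carry a comparable amount of probability. For the logarithm we need one refinement, proved in Appendix A.

**Lemma 4.** *If $\lambda=0$, then $\lVert g\rVert_2\le5\Gamma\dfrac{\sqrt N}{\ln N}\lVert e\rVert_2$.*

*Proof of Theorem 1(a).* Note that $\operatorname{Var}[g]\le\lVert g\rVert_2^2$ and $n\le N\le5n$.

For $0<\lambda<0.5$, take $R=N$ in (5). By (2), $\mathcal B\ge\frac18(1-\rho)N^{\lambda-1/2}$. For $\lambda=0$, Lemma 4 gives $\mathcal B\ge\frac1{40}(1-\rho)\ln N/\sqrt N$. For $\lambda\ge0.5$, Theorem 2(a) gives $\mathcal B\ge\frac14(1-\rho)$. Since $40\sqrt5<90$, each of these implies the stated bound. ∎

*Proof of Theorem 3(a).* By (4), $\mathbb P(x_j\le1)\ge1/2$ for some $j$. The conditional Markov Inequality then gives $\mathbb P(x\le2)\ge1/4$. Definition 6 is invariant under rescaling, so it applies with $z=2$. For $R\ge2$,

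$$\mathbb E[xI_{x>R}]=R\,\mathbb P(x>R)+\int_R^\infty\mathbb P(x>y)\,dy\le\frac{2^\alpha K\alpha}{\alpha-1}R^{1-\alpha}\,\mathbb P(x>2).$$

Since $F(2)\ge\ln2$, we have $\mathbb P(x>2)\le\lVert g\rVert_2^2/(\ln2)^2$. As $\alpha>1$, we can choose $R=R(\alpha,K,\rho_0)$ so that $4\Gamma^2\mathbb E[xI_{x>R}]\le\frac12\lVert g\rVert_2^2$. Then (5) gives $\lVert g\rVert_2^2\le2\Gamma^2R\lVert e\rVert_2^2$ for every entry. Hence $\mathcal B\ge(1-\rho_0)/(8\sqrt{2R})$. ∎

### 2.6 Block Languages

In a text, every token serves both as a target and as a context, so we cannot prescribe a table freely. We construct the word sequence itself.

**Definition 7.** Let $(p_s)$ be a positive word distribution. Let $\kappa(s,t,i)\ge-1$ satisfy

$$\sum_ip_i\,\kappa(s,t,i)=0\qquad\text{and}\qquad\sum_sp_s\,\kappa(s,t,i)=0.\tag{6}$$

Draw independent three-word blocks with distribution $p_sp_tp_i(1+\kappa(s,t,i))$. Concatenate them, and shift the result by an independent uniform element of $\{0,1,2\}$. We call this a *block language*, and write $\bar\kappa(s,i):=\sum_tp_t\,\kappa(s,t,i)$.

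**Lemma 5.** *A block language is stationary and ergodic, has word distribution $(p_s)$, and has $\rho=0$. Its far entries do not depend on the target. The near entry of word $i$ is $p_i^\Upsilon=p_i(4+D_i^\Upsilon/3)$, where*

$$D_i^{st}=\kappa(s,t,i)+\kappa(i,s,t)+\bar\kappa(i,s)+\bar\kappa(t,i),$$

$$D_i^{s\bullet}=D_i^{\bullet s}=\bar\kappa(s,i)+\bar\kappa(i,s).$$

*Proof.* The uniform shift gives stationarity. A shift-invariant event does not depend on that shift and is an invariant event of the i.i.d. blocks, so it has probability 0 or 1.

By (6), adjacent words are independent with distribution $(p_s)$ under each of the three shifts. The shift therefore remains uniform given $(S,T)$.

If a block occupies positions $0,1,2$, then the density of $W_2$ with respect to $(p_i)$, given $S=s$ and $T=t$, is $1+\kappa(s,t,i)$. If a block occupies $-1,0,1$, then $W_{-1}$ has density $1+\kappa(i,s,t)$. If a block ends at $0$, then $W_{-2}$ has density $1+\bar\kappa(i,s)$ and $W_3$ has density $1+\bar\kappa(t,i)$. In each case, all other context positions have density 1.

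Averaging the three cases gives $D_i^{st}$. The formulas for words follow from (1) and (6). ∎

To pass from $D^\Upsilon$ to natural vectors, put

$$\bar x_i:=1+8vp_i,\quad\gamma_i:=\frac{2vp_i}{3\bar x_i},\quad\omega_i:=\bar x_i^{2\lambda}\gamma_i^2,\quad\phi_i(y):=\frac{F(1+\gamma_iy)-F(1)}{\gamma_i}.$$

Then $1+np_i^\Upsilon=\bar x_i(1+\gamma_iD_i^\Upsilon)$, and so

$$F(1+np_i^\Upsilon)-F(\bar x_i)=\sqrt{\omega_i}\,\phi_i(D_i^\Upsilon).\tag{7}$$

Suppose $\lambda<0.5$ and $p_i\ge1/v$, so that $2/27\le\gamma_i\le1/12$. Put $\nu:=\max(\lambda,1/4)<1/2$. From $\phi_i'(y)=(1+\gamma_iy)^{\lambda-1}$ we obtain an absolute constant $C$ such that, for $y\ge-4$ and $z\ge0$,

$$|\phi_i(y)-y|\le Cy^2,\qquad0\le\phi_i(y+z)-\phi_i(y)\le C\min(z,z^\nu).\tag{8}$$

Our first construction attains the best rate by concentrating the error on one phrase.

**Lemma 6.**

*(a) For every $\lambda$, $\theta$ and $v\ge4$, there are block languages with $\mathcal B_\theta$ arbitrarily close to $|1-\theta|$.*

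*(b) For fixed $\lambda<0.5$ and $\theta\ne0$, there are block languages with $\mathcal B_\theta=O(\mathcal R_\lambda(n))$ as $v\to\infty$.*

*Proof.* Choose words $o$ and $*$ with $p_o=1/v$ and $p_*=1/2$, and spread the remaining probability evenly. For $|A|\le1/8$ and $0\le B\le1/8$, define

$$u(s):=I_{s=o}-\tfrac2vI_{s=*},\qquad\psi(t):=A-B+B(vI_{t=o}+2I_{t=*}),$$

$$\kappa(s,t,i):=u(s)\,\psi(t)\,u(i).$$

The function $u$ has mean zero, so (6) holds. Since $-2/v\le u(s)u(i)\le1$, we have $\kappa\ge-1/2$. The mean of $\psi$ is $A+B$. Lemma 5 gives

$$D_i^{s\bullet}=2(A+B)u(s)u(i),\qquad D_i^{st}=d(s,t)\,u(i),$$

where $d(s,t):=u(s)(\psi(t)+A+B)+u(t)(\psi(s)+A+B)$.

For (a), take $B=0$. Then $D^{st}=D^{s\bullet}+D^{\bullet t}$. Let $A\to0$ with $v$ fixed. By (7), before scaling by $c_n$, each centered phrase vector equals the sum of its two word vectors up to $O(A^2)$. The root-mean-square length of the phrase vectors is of order $|A|$. Hence $\mathcal B_\theta\to|1-\theta|$.

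For (b), choose $A\ne0$ and $B\ge0$ with

$$\phi_o(2A)=\theta\,\phi_o(2(A+B)).\tag{9}$$

To do so, fix a small value of $A+B$, positive if $\theta\le1$ and negative otherwise, and solve for $A$. Since $\phi_o$ is increasing, $B\ge0$. Since $\phi_o$ does not depend on $v$, neither do $A$ and $B$. Substitution gives

$$d(s,t)=\begin{cases}O(1/v)&\text{if neither word is }o,\\2A+O(1/v)&\text{if exactly one word is }o,\\4A+2Bv&\text{if }s=t=o.\end{cases}$$

Only the near entries of $o$ and $*$ vary.

Consider the entry of $o$, whose weight $\omega_o$ is constant. The first two cases show that its variance is at least a constant times $1/v$. The mean of (7) over phrases is $O(1/v)$. By (9), the composition error is $O(1/v)$ unless $s=t=o$. That phrase has probability $v^{-2}$ and error $O(\sqrt v\,\mathcal R_\lambda(n))$. The mean squared error is therefore $O(\mathcal R_\lambda(n)^2/v)$.

For the entry of $*$, we have $\omega_*=O(v^{2\lambda})$ and $\lVert D_*^{ST}\rVert_2=O(1/v)$. The same estimate holds for the conditional means $D_*^{S\bullet}$ and $D_*^{\bullet T}$. By (8), $\phi_*$ is Lipschitz, so the mean squared error is $O(v^{2\lambda-2})=O(\mathcal R_\lambda(n)^2/v)$.

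Dividing the total error by the total variance proves (b). ∎

With $\theta=1/2$, Lemma 6 proves Theorem 1(b) and completes Theorem 2(b).

The second construction spreads the large entries across all phrases. Words belong to topics, and each phrase has its own Zipfian ranking of the context words in its topics.

*Proof of Theorem 3(b).* Fix a large integer $k$, and put

$$\varepsilon:=H_k^{-1/3},\qquad\sigma:=\varepsilon/\sqrt k,\qquad\zeta_j:=\frac k{jH_k}\quad(1\le j\le k).$$

The numbers $\zeta_j$ average to 1, and we read their subscripts modulo $k$. Below, $o(1)$ refers to $v\to\infty$ with $k$ fixed. Estimates written with $O(\cdot)$ hold for $v$ large in terms of $k$, with constants depending only on $\lambda$.

*Step 1: balanced cells.* Let $p_s=1/(sH_v)$, and call $s$ *frequent* if $p_s\ge1/v$. The frequent words have total probability $1-o(1)$. Divide them into $k^2$ *cells* according to $s\bmod k^2$. Name the cells by pairs consisting of a *topic* $[s]\in\mathbb Z_k$ and a *tag* $\langle s\rangle\in\mathbb Z_k$.

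For a nonnegative nonincreasing sequence, the sums over any two cells differ by at most its first term. Hence every cell has probability $k^{-2}+o(1)$.

The weights $\omega_i$ are also nonincreasing. The first is $O(v^{2\lambda})$, and their sum $\Omega$ over frequent words is at least a constant times $v/H_v$. Since $\lambda<0.5$, every cell carries a fraction $k^{-2}+o(1)$ of $\Omega$.

For frequent $s$, let $\tau_s$ be the smallest cell probability divided by the probability of the cell of $s$. For other words, let $\tau_s:=0$. The measure $(p_s\tau_s)$ gives all cells the same mass. We have $\tau_s=1-o(1)$ on frequent words, and $\bar\tau:=\sum_sp_s\tau_s=1-o(1)$.

*Step 2: the language.* Define

$$\kappa(s,t,i):=\varepsilon\tau_s\tau_t\tau_i\Bigl(I_{[s]=[i]}\,\zeta_{\langle s\rangle+\langle t\rangle+\langle i\rangle}-\frac1k\Bigr),$$

which is zero unless all three words are frequent. Then $\kappa\ge-1$, and (6) holds because the cells have equal mass. Put

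$$U_i^s:=\bar\kappa(s,i)=\varepsilon\bar\tau\tau_s\tau_i\bigl(I_{[s]=[i]}-1/k\bigr).$$

Lemma 5 gives $D^{s\bullet}=D^{\bullet s}=2U^s$ and

$$D_i^{st}=U_i^s+U_i^t+\varepsilon\tau_s\tau_t\tau_i\Bigl(\bigl(I_{[s]=[i]}+I_{[t]=[i]}\bigr)\zeta_{\langle s\rangle+\langle t\rangle+\langle i\rangle}-\frac2k\Bigr).\tag{10}$$

*Step 3: the vectors.* Only near entries of frequent words vary. On these entries, define

$$\lVert y\rVert_\omega^2:=\Omega^{-1}\sum_i\omega_iy_i^2,\qquad\Phi(y):=(\phi_i(y_i))_i.$$

By (7), the natural vectors can be identified with the vectors $\Phi(D^\Upsilon)$ under this norm, up to a common translation and scaling.

By Step 1, $\lVert U^s\rVert_\omega^2=\sigma^2(1+O(1/k))$ for frequent $s$, and $U^s=0$ otherwise. The inner product of $U^s$ and $U^t$ is $O(\sigma^2/k)$ if the topics differ. Since $|U_i^s|\le\varepsilon$, the first part of (8) gives, in this norm,

$$\Phi(2U^s)=2U^s+O(\varepsilon\sigma),\qquad\Phi(U^s+U^t)=U^s+U^t+O(\varepsilon\sigma).$$

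We estimate the effect of the last term of (10) with the second part of (8). The summand $-2/k$ changes $\Phi$ by $O(\varepsilon/k)=O(\varepsilon\sigma)$.

The summand containing $\zeta$ affects at most $2k$ cells, each of relative weight $O(k^{-2})$. Its increments are at most $2\varepsilon\zeta_j=y/j$, where $y:=2\varepsilon k/H_k$, and each $j$ occurs in at most two cells. Up to a constant, the squared norm of the resulting change is at most

$$\frac1{k^2}\sum_{j\ge1}\min\bigl(y/j,(y/j)^\nu\bigr)^2\le\frac y{k^2}\int_0^\infty\min(z^{-2},z^{-2\nu})\,dz=O\Bigl(\frac\varepsilon{kH_k}\Bigr)=O(\varepsilon^2\sigma^2).$$

The integral is finite because $\nu<1/2$. Thus, uniformly over all words $s$ and $t$,

$$\Phi(D^{st})=U^s+U^t+O(\varepsilon\sigma)=\tfrac12\bigl(\Phi(D^{s\bullet})+\Phi(D^{\bullet t})\bigr)+O(\varepsilon\sigma).$$

*Step 4: normalization.* The vectors $U^S$ and $U^T$ are independent and have mean zero. So the centroid of $\Phi(D^{ST})$ is $O(\varepsilon\sigma)$, and the root-mean-square distance from it is $\sqrt2\sigma(1+O(\varepsilon))$.

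It follows that $\max_{s,t}\mathcal B^{st}=O(\varepsilon)$. Also $\lVert\mathbf w^{st}\rVert=1+O(\varepsilon)$ whenever $s,t$ are frequent words of different topics, an event of probability $1-O(1/k)$.

Choosing $k$ large gives both inequalities of the theorem. The tail condition is the following lemma, proved in Appendix A. ∎

**Lemma 7.** *For fixed $k\ge2$ and large $v$, the language above has $(1,24)$-tails.*

## 3 Applications

### 3.1 The Choice of Weight

One may ask whether a weight other than $1/2$ removes the obstruction. For independent adjacent words we have a complete answer.

**Theorem 4.** *The infimum of $\mathcal B_\theta$ over all languages with $\rho=0$ is zero if and only if either $\lambda<0.5$ and $\theta\ne0$, or $\lambda\ge0.5$ and $\theta=1$.*

*Proof.* Lemma 6 gives sufficiency, and $\mathcal B_0=1$ always. It remains to treat $\lambda\ge0.5$ and $\theta\notin\{0,1\}$.

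Fix an entry, rescale so that $\operatorname{Var}[g]=1$, and use (3). Write $h_j=b+g_j+d_j$, where $d_j\ge0$ by Jensen's Inequality. The composition error is

$$e_\theta=g_{12}+(1-\theta)(g_1+g_2)-\theta(d_1+d_2).$$

Put $\beta:=\lVert e_\theta\rVert_2$. Orthogonality gives $\lVert g_{12}\rVert_2\le\beta$. Taking expectations gives $\mathbb Ed_j\le\beta/|\theta|$.

By Minkowski's Inequality, as in Lemma 1,

$$d_1\le\mathbb E\bigl[(g_2+g_{12})^2\mid S\bigr]^{1/2}\le1+\mathbb E[g_{12}^2\mid S]^{1/2}.$$

Multiplying by $d_1$ and taking expectations gives $\lVert d_1\rVert_2^2\le\beta/|\theta|+\beta\lVert d_1\rVert_2$. Hence $\lVert d_1\rVert_2\le\sqrt{\beta/|\theta|}+\beta$, and likewise for $d_2$.

Since $(1-\theta)(g-b)=e_\theta-\theta g_{12}+\theta(d_1+d_2)$, we conclude that

$$|1-\theta|\le(1+3|\theta|)\beta+2\sqrt{|\theta|\beta}.$$

So $\beta$ is bounded below by a positive number that depends only on $\theta$. Summing over entries as in (2) completes the proof. ∎

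Thus, for square-root vectors and independent adjacent words, the mixture equation (1) singles out the sum. For logarithmic vectors it excludes only the weight zero. There are even languages in which the phrase vector is, in mean square, close to *minus* the sum of its word vectors. Any derivation of a particular weight for logarithmic vectors must therefore use further assumptions about the language.

### 3.2 A Bound That Can Be Measured

In a real corpus, one nearly exclusive pair such as *Hong Kong* pushes $\rho$ close to 1. For $\lambda\ge0.5$, our argument also works with a less sensitive quantity:

$$\bar\rho:=\sum_i\operatorname{Cov}\bigl[w_i^{S\bullet},w_i^{\bullet T}\bigr],$$

where $w_i^\Upsilon$ is the $i$-th entry of $\mathbf w^\Upsilon$.

By Lemma 1, each of $\mathbf w^{S\bullet}$ and $\mathbf w^{\bullet T}$ has total variance at most 1. So $\bar\rho\le\rho$, and their average has total variance at most $(1+\bar\rho)/2$. The Triangle Inequality gives

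$$\mathcal B\ge1-\sqrt{(1+\bar\rho)/2}.$$

For example, square-root vectors can have $\mathcal B\le0.1$ only if $\bar\rho\ge0.62$. Accurate averaging then requires the vectors of neighboring words to be strongly correlated across the corpus.

This is compatible with the good performance of the square root in the similarity experiments of Tian et al. (2017). Those experiments use cosines, which do not distinguish an average from a sum.

## 4 Related Work

The closest work is Tian et al. (2017). The natural vectors, the bias, the Near-far Context and the Generalized Zipf's Law come from that article, as does the idea of viewing the contexts of a word as a mixture. There, the condition $\lambda<0.5$ makes a second moment finite under an assumed power law. Here it is shown to be necessary for vanishing bias whenever $\rho$ is bounded away from 1, with no power law assumed. Our proofs do not use the results of that article.

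Other theories give conditions under which vector arithmetic works. Arora et al. (2016) use a latent discourse model, which Frandsen and Ge (2019) extend with a tensor term for syntactically related words. Gittens et al. (2017) derive additivity for Skip-Gram under a uniform word distribution, an assumption relaxed by Seonwoo et al. (2019). Allen and Hospedales (2019) give an exact decomposition of the error in summing vectors of pointwise mutual information (PMI). Ethayarajh et al. (2019) and Korchinski et al. (2025) study the co-occurrence structure behind linear analogies. To our knowledge, none of these works bounds the composition error from below over all languages, or determines its least possible size.

Arora et al. (2018) and Naito et al. (2021) approximate the vector of a mixture by the weighted average of the vectors of its parts. The latter do so under the assumption that PMI values are small. The languages of Theorem 3(b) depend on the failure of this approximation: the vector of a frequent word is about twice the weighted average of the vectors of its phrases.

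Several of our tools are classical. For $\lambda=1$, the problem concerns two conditional expectation operators, whose connection with maximal correlation is familiar from additive regression (Breiman and Friedman 1985). Splitting a function into two parts of small support is standard in proofs of Cheeger-type inequalities (see Lawler and Sokal 1988). Modular sums and randomly shifted blocks are standard ways to build pairwise independent sequences (see Janson 1988).

## 5 Conclusion

We have determined the least bias of additive composition, up to constant factors, for languages whose adjacent words have maximal correlation bounded away from 1. The bias can tend to zero exactly when $\lambda<0.5$ and tails as heavy as the Generalized Zipf's Law are allowed. In that case collocation is unnecessary, because rare large co-occurrences can double the word vectors while barely moving the phrase vectors.

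The constructions show what a language can do; they are not proposed as models of English. The lower bounds concern token-weighted Euclidean bias, and do not cover vectors that have been individually renormalized or reduced in dimension. We leave open the sharp dependence on $\rho$ for $\lambda<0.5$, and whether the infimum in Theorem 2(c) is the same for languages as for tables.

## Appendix A: Proof of Lemmas

*Proof of Lemma 4.* We keep the normalization of Section 2.5. Put

$$L:=\frac{\sqrt N}{\ln N}\ge1,\quad y_j:=\sqrt{x_j},\quad\chi_j:=(1-1/y_j)_+,\quad Z_j:=(h_j)_+,$$

and $M^2:=\lVert Z_1\rVert_2^2+\lVert Z_2\rVert_2^2$. Then $x=y_1y_2\exp(e)$. We also have $\chi_j\le\min(1,Z_j/2)$ and $\chi_j/y_j\le1/4$. Consider

$$Q:=\Bigl(\frac{\chi_1}{y_1}+\frac{\chi_2}{y_2}\Bigr)(x-y_1y_2)=(\chi_1y_2+\chi_2y_1)(\exp(e)-1).$$

We first bound $\mathbb EQ$ from below. Conditioning gives $\mathbb E[x\chi_j/y_j]=\mathbb E[\chi_jy_j]$, so

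$$\mathbb EQ=\mathbb E[(\chi_1-\chi_2)(y_1-y_2)].$$

Replacing each $y_j$ by $\max(y_j,1)$ cannot increase this integrand. After the replacement it equals $2\cosh\frac{Z_1-Z_2}2-2$, which is at least $\frac14(Z_1-Z_2)^2$. By (4) and Lemma 2(a),

$$\mathbb EQ\ge\tfrac14\,\mathbb E(Z_1-Z_2)^2\ge M^2/\Gamma.$$

Next we bound $Q$ from above.

- If $e\le0$, then $Q\le0$.
- If $0<e\le1$, then $\exp(e)-1\le2e$. Convexity of $\exp(h/2)$ on $[0,\ln N]$ gives $y_j\le1+LZ_j$. So $\chi_1y_2\le Z_1/2+LZ_2$, and symmetrically. Hence $Q\le3L(Z_1+Z_2)e$.
- If $1<e\le\frac14\ln N$, then $Q\le2N^{3/4}\le18L^2e^2$, because $(\ln N)^2\le9N^{1/4}$.
- If $e>\max(1,\frac14\ln N)$, the first expression for $Q$ gives $Q\le N/2\le8L^2e^2$.

With $z:=3\sqrt2L\lVert e\rVert_2$, Cauchy–Schwarz yields $\mathbb EQ\le Mz+z^2$. Thus $M^2\le\Gamma(Mz+z^2)$, which implies $M\le(\Gamma+1)z$. Since $\Gamma\ge8$,

$$\lVert g_+\rVert_2\le M/\sqrt2+\lVert e\rVert_2\le\bigl(3(\Gamma+1)L+1\bigr)\lVert e\rVert_2\le4\Gamma L\lVert e\rVert_2.$$

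Adding the bound $\lVert g_-\rVert_2\le\Gamma\lVert e\rVert_2$ from Lemma 3 completes the proof. ∎

*Proof of Lemma 7.* Constant entries satisfy Definition 6 trivially. Fix a frequent word $i$, and let $X:=p_i^{ST}/p_i=4+D_i^{ST}/3$ for its near entry. By (10), $X\ge3$.

Since $x=1+np_iX$, the inequality $x>R(1+np_iz)$ implies $X>Rz$. It therefore suffices to show that

$$\mathbb P(X>Rz)\le24R^{-1}\,\mathbb P(X>z)\qquad\text{for }z\ge3,\ R\ge1.$$

This is trivial for $R<6$, so assume $R\ge6$.

Let $\mathcal G$ be the event that $S$ and $T$ are frequent and at least one has the topic of $i$. Let $J\in\{1,\dots,k\}$ represent $\langle S\rangle+\langle T\rangle+\langle i\rangle$. Each probability $\mathbb P(\mathcal G,J=j)$ tends to $(2k-1)/k^3$, uniformly in $i$. For large $v$, they all lie in one interval $[q,2q]$ with $q>0$.

By (10), $X\le5$ outside $\mathcal G$. On $\mathcal G$, for large $v$,

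$$\tfrac16\varepsilon\zeta_J\le X\le5+\tfrac23\varepsilon\zeta_J.$$

Let $\ell$ be the number of indices $j$ with $\varepsilon\zeta_j>Rz$. Since $Rz\ge18$, the event $X>Rz$ requires $\mathcal G$ and $J\le\ell$. Its probability is at most $2q\ell$, and we are done if $\ell=0$.

If $\ell\ge1$, every positive integer $j\le\ell R/6$ satisfies $\varepsilon k/(jH_k)>6z$. This forces $j<k$, and it gives $X>z$ on $\mathcal G\cap\{J=j\}$. Therefore

$$\mathbb P(X>z)\ge q\lfloor\ell R/6\rfloor\ge q\ell R/12.$$

Comparing the two estimates proves the lemma. ∎

## Appendix B: Sharpness at the Square Root

*Proof of Theorem 2(c).* The lower bound is part (a). For the upper bound, choose $0<a<1/2$ with $2\sqrt{a(1-a)}=\rho_0$, and put $q:=a/(1-a)$.

Consider the Markov chain on $\{0,\dots,L\}$ that moves up with probability $a$ and down with probability $1-a$, staying in place when a move is blocked. It is reversible, with stationary probabilities $\mu q^\ell$, where $1-q\le\mu\le1$. Its nontrivial eigenvalues are $\rho_0\cos(j\pi/(L+1))$ for $1\le j\le L$ (Feller 1968, Section XVI.3).

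Let $S,T$ be consecutive states of the stationary chain. Their maximal correlation is the largest modulus of these eigenvalues, so $\rho\le\rho_0$.

Put $x:=q^{-\min(S,T)}$. At an interior state $\ell$, both conditional means equal

$$aq^{-\ell}+(1-a)q^{1-\ell}=2aq^{-\ell}.$$

Hence, whenever $S$ and $T$ are both interior,

$$\tfrac12(h_1+h_2)=\frac{\sqrt a+\sqrt{1-a}}{\sqrt2}\,g=\sqrt{\frac{1+\rho_0}2}\;g.$$

Each ordered pair of distinct neighboring states contributes $4\mu a$ to $\mathbb Eg^2$, so $\mathbb Eg^2$ grows linearly in $L$. The six pairs that involve an endpoint contribute $O(1)$ to both $\mathbb Eg^2$ and $\lVert e\rVert_2^2$. Also $\mathbb Eg=O\bigl(\sum_\ell q^{\ell/2}\bigr)=O(1)$. Therefore

$$\frac{\lVert e\rVert_2}{\sqrt{\operatorname{Var}[g]}}\longrightarrow1-\sqrt{\frac{1+\rho_0}2}\qquad\text{as }L\to\infty.$$

To obtain a table, set $p_1^{ST}:=(x-1)/n$, $p_2^{ST}:=4-p_1^{ST}$ and $p_3^{ST}:=4$, with all other entries zero. For fixed $L$, the second entry contributes $O(1/n)$ to each sum in (2). Letting first $n\to\infty$ and then $L\to\infty$ completes the proof. ∎
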